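# Gumbel limit laws for the uniform error of log-concave and convex density estimators on the line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat f_n$ be the maximum likelihood estimator of a log-concave density $f$ on $\mathbb R$, and let $H$ be a compact interval near which $-\log f$ has a positive, Hölder continuous second derivative. We prove that the four one-sided suprema over $H$ of the standardised errors $\hat f_n-f$ and $\hat f_n'-f'$ converge jointly, after centring and scaling, to independent Gumbel variables. The scaling is explicit. The centring is a quantile of a Brownian functional. It depends on $f$ through a single integral, and we compute it in closed form to first order only. The same theorem holds for the least squares estimator of a bounded convex density, with the assumption placed on $f''$. We deduce confidence bands whose level is asymptotically exact at each such $f$.

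**AMS 2000 subject classifications:** Primary 62G07, 60G70; secondary 60F10, 60F17, 62G15.

**Keywords and phrases:** Local empirical process, log-concave density, uniform error, Gumbel law, confidence bands.

## 1. Introduction and statement of main results

### 1.1. Introduction

Let $(Z_i)_{i\ge1}$ be i.i.d. real random variables with density $f$, and let $H$ be a compact interval. The largest fluctuation of a kernel estimator over $H$ is known to two orders of precision. Its size is given by the law of the logarithm of Stute (1982), whose functional versions are due to Deheuvels and Mason (1992) and Mason (2004). Its limit distribution is the Gumbel law (Bickel and Rosenblatt (1973)). It is the second result that allows the level of a confidence band to be prescribed.

Varron (2008) made the functional law uniform in the bandwidth, by means of a uniform large deviation principle. He thereby obtained the first order of precision for bandwidths that depend on the data. We consider the second order, for estimators whose bandwidth is chosen by the data separately at each location, with no tuning parameter.

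The main example is the log-concave maximum likelihood estimator. Its logarithm is piecewise affine, and between consecutive knots it reproduces the empirical mass and first moment up to $O(1/n)$. It is thus a local fit over random windows. Dümbgen and Rufibach (2009) bounded its uniform error by $O_{\mathbb P}((\log n/n)^{2/5})$ at smooth densities, and Balabdaoui, Rufibach and Wellner (2009) found its limit law at a fixed point. Pointwise confidence intervals were given by Deng, Han and Sen (2023). Conservative bands, built by other means, are due to Walther, Ali, Shen and Boyd (2022).

Under a monotonicity constraint more is known. Durot, Kulikov and Lopuhaä (2012) proved a Gumbel law for Grenander's estimator, and Dümbgen, Wellner and Wolff (2016) derived its pointwise law of the iterated logarithm from a functional law for the local empirical process. Both papers use an explicit argmax representation, for which no counterpart is known under convexity. To our knowledge, the limit law of the uniform error has not been found for the log-concave or the convex estimator.

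The pointwise limits of these two estimators involve the following process.

**Theorem** (Groeneboom, Jongbloed and Wellner (2001a), Theorem 2.1, after rescaling)**.** *Let $W$ be a two-sided Brownian motion and put $Y(x):=\int_0^xW(y)dy+x^4/24$. There is an almost surely unique random function $\mathcal H$ such that $\mathcal H\ge Y$, $\mathcal H''$ is convex, and $\int(\mathcal H-Y)\,d\mathcal H'''=0$.*

We put $U(x):=\mathcal H''(x)-x^2/2$, and we write $U=\mathcal U(W)$. By uniqueness, $U$ is stationary.

### 1.2. Statement of the result

We work in either of two settings.

**(HL)** $f=e^{-\varphi}$ is log-concave, and $\hat f_n=e^{-\hat\varphi_n}$ is the log-concave maximum likelihood estimator. We put $g_n:=f-\hat f_n$ and $\kappa:=f\varphi''$.

**(HC)** $f$ is a bounded convex density on $[0,\infty)$, and $\hat f_n$ minimises $\frac12\int g^2-\frac1n\sum_{i\le n} g(Z_i)$ over integrable convex functions $g$ on $[0,\infty)$. We put $g_n:=\hat f_n-f$ and $\kappa:=f''$.

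In both settings we assume the following.

**(Hf)** $H=[z_0,z_1]$, with $z_0<z_1$, lies in an open interval $O$ on which $f$ is positive and $C^2$, and on which $\kappa$ is positive and Hölder continuous of some order $\alpha\in(0,1]$.

Define a local bandwidth, a local error scale and a time change by

$$r_n(z):=\Big(\frac{f(z)}{n\kappa(z)^2}\Big)^{1/5},\qquad \sigma_n(z):=\kappa(z)r_n(z)^2,\qquad \tau_n(z):=\int_{z_0}^z\frac{dy}{r_n(y)}.$$

Put $T_n:=\tau_n(z_1)$, which is a constant multiple of $n^{1/5}$. Derivatives are taken from the right. For $\iota=(j,s)\in\{0,1\}\times\{+,-\}$, set

$$M_{n,\iota}:=\sup_{z\in H}\frac{s\,r_n(z)^jg_n^{(j)}(z)}{\sigma_n(z)},\qquad b_\iota(T):=\inf\Big\{t:\ \mathbb P\Big(\sup_{[0,T]}sU^{(j)}\le t\Big)\ge e^{-1}\Big\}.$$

The four functions $b_\iota$ do not depend on $f$. Finally, let $p_0:=5/2$, $p_1:=5$ and

$$a_{0,+}:=\frac{8\sqrt2}{15},\quad a_{0,-}:=\frac4{15},\quad a_{1,\pm}:=\frac{3+2\sqrt3}{270},\quad \theta_\iota(T):=p_j\,a_\iota^{1/p_j}(\log T)^{1-1/p_j}.$$

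**Theorem 1.** *Assume (Hf), and either (HL) or (HC).*

*(i) For each $n$, the sample and a copy of $U$ can be defined on one probability space in such a way that*

$$\mathbb P\bigg(\sup_{z\in H,\ |x|\le1}\Big|\frac{g_n(z+r_n(z)x)}{\sigma_n(z)}-U(\tau_n(z)+x)\Big|>n^{-\alpha/40}\bigg)\to0.$$

*(ii) For all real numbers $x_\iota$,*

$$\mathbb P\Big(\theta_\iota(T_n)\big(M_{n,\iota}-b_\iota(T_n)\big)\le x_\iota\ \text{ for all four }\iota\Big)\to\exp\Big(-\sum_\iota e^{-x_\iota}\Big).$$

*Moreover, if $T\to\infty$ and $T'/T\to1$, then*

$$b_\iota(T)\sim(\log T/a_\iota)^{1/p_j},\qquad \theta_\iota(T)\big(b_\iota(T')-b_\iota(T)\big)\to0.\tag{1}$$

**Sketch of the proof.**

- After rescaling, $g_n$ and $U$ solve the same kind of obstacle problem. We show that the influence of distant data on the solution decays exponentially. This gives (i), and it makes distant parts of $U$ almost independent.
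- A large deviation argument gives the logarithm of the probability of a high peak of $U$, with a power saving in the error term. It also shows that, given the peak, the noise is close to a translate of one explicit shape.
- A Gumbel law requires ratios of tail probabilities, and logarithmic estimates do not give these directly. However, adding a constant to the white noise adds the same constant to $U$. By the Cameron–Martin formula, a ratio of tails is then essentially a conditional exponential moment of the total mass of the noise. The explicit shape determines that mass. For $U'$ we add a linear function instead.

By (1), $b_{0,-}/b_{0,+}\to2^{3/5}$. Hence $M_{n,(0,-)}>M_{n,(0,+)}$ with probability tending to one: the largest standardised error of the log-concave estimator is an overestimate. This gives the following.

**Corollary 1.1.** *Under the assumptions of Theorem 1, for every real $x$,*

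$$\mathbb P\Big(\sup_H\frac{|\hat f_n-f|}{\sigma_n}\le b_{0,-}(T_n)+\frac x{\theta_{0,-}(T_n)}\Big)\to\exp(-e^{-x}).$$

To obtain bands, let $h:=n^{-1/10}$ and $\Delta g(z):=h^{-2}(g(z+h)-2g(z)+g(z-h))$. Put $\hat\kappa_n:=\hat f_n\Delta\hat\varphi_n$ under (HL), and $\hat\kappa_n:=\Delta\hat f_n$ under (HC). Define $\hat r_n,\hat\sigma_n,\hat T_n$ by substituting $(\hat f_n,\hat\kappa_n)$ for $(f,\kappa)$.

**Corollary 1.2.** *Let $0<\beta<1$, let $x$ solve $\exp(-2e^{-x})=1-\beta$, and put $\hat q_\iota:=b_\iota(\hat T_n)+x/\theta_\iota(\hat T_n)$. Under the assumptions of Theorem 1, for $j=0$ and for $j=1$,*

$$\mathbb P\big(-\hat q_{j,-}\,\hat\sigma_n\hat r_n^{-j}\le g_n^{(j)}\le\hat q_{j,+}\,\hat\sigma_n\hat r_n^{-j}\ \text{ on }H\big)\to1-\beta.$$

*Proof.* Apply Theorem 1 to a slightly larger interval. On that interval, $\sup|g_n|=O_{\mathbb P}(n^{-2/5}\log n)$. Hence $\sup_H|\hat\kappa_n-\kappa|=O_{\mathbb P}(n^{-\alpha/10})$, and $\hat r_n,\hat\sigma_n,\hat T_n$ have relative errors of that order. The substitution therefore changes $M_{n,\iota}$ by $o_{\mathbb P}(1/\theta_\iota(T_n))$. The same is true of the thresholds, by (1) and the monotonicity of $b_\iota$. Now apply (ii). □

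*Remark 1.* By (1), $b_{0,-}(T_n)$ and $b_{0,+}(T_n)$ are asymptotic to $(\log n)^{2/5}$ times $(3/4)^{2/5}$ and $(9/128)^{1/5}$ respectively. These constants also govern the optimal multiscale bands of Dümbgen (2003) for a convex signal in white noise.

*Remark 2.* We do not obtain a closed form for $b_\iota$ up to $o(1/\theta_\iota)$, and we do not claim that the equivalent in (1) can serve as the centring. The level in Corollary 1.2 is asymptotic for each fixed $f$. Our proof of locality is specific to dimension one.

## 2. Proof of Theorem 1

The letters $C,c$ denote positive constants that may change from line to line. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathbb R)$.

### 2.1. The main tools

#### 2.1.1. An a priori bound

Let $J$ be an open interval. Let $N:J\to\mathbb R$ be right continuous with left limits, and let $m:J\to[1/2,2]$ be measurable. A *fit of $(N,m)$ on $J$* is a pair $(u,D)$ of continuous functions such that, for some nonnegative measure $\mu$,

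$$u''=\mu-m,\qquad D''=u-N',\qquad D\ge0,\qquad D=0\ \text{ on }\operatorname{supp}\mu.\tag{2}$$

The two equations are understood in the sense of distributions. The points of $\operatorname{supp}\mu$ are called *knots*.

Note that $D'+N$ is a primitive of $u$. At a knot $x$ we have $D'(x-)\le0\le D'(x)$, so $|D'(x)|$ is at most the size of the jump of $N$ at $x$.

A fit is *$\gamma$-regular* on a compact interval $I$ if every closed subinterval of length $\gamma$ contains a knot, and

$$|u|\le\gamma^2,\qquad|u'|\le\gamma,\qquad D\le\gamma^4\qquad\text{on }I.$$

The substitution of $\gamma^{-2}u(\gamma\cdot)$, $\gamma^{-4}D(\gamma\cdot)$, $\gamma^{-3}N(\gamma\cdot)$, $m(\gamma\cdot)$ for $u,D,N,m$ preserves (2). We may therefore take $\gamma=1$ in the next two proofs. The first is a form of the knot spacing argument of Mammen (1991) and Groeneboom, Jongbloed and Wellner (2001a,b).

**Proposition 2.1.** *There is a universal $A\ge1$ with the following property. Let $(u,D)$ be a fit of $(N,m)$ on $J$, and let $I'\subset J$ be the $A\gamma$-neighbourhood of a compact interval $I$. Suppose that there are knots on both sides of $I'$, that the jumps of $N$ have size at most $\gamma^3$, and that*

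$$|N(x)-N(y)|\le\gamma^3+\gamma^2|x-y|\qquad(x\in I',\ y\in J).\tag{3}$$

*Then the fit is $A\gamma$-regular on $I$.*

*Proof.* Consider a component of $J\setminus\operatorname{supp}\mu$ that contains a point $x_0\in I'$. Its endpoints are knots, and after a translation it is $(-l/2,l/2)$. Put

$$\Xi(x):=\tfrac1{12}(l^2/4-x^2)^2,\qquad\chi:=\Xi''=x^2-l^2/12.$$

Integrating over the component, we get $\int\chi u=-\int\Xi m\le-l^5/720$. We may also integrate by parts with the primitive $P:=D'+N-N(x_0)$. Since $D$ vanishes at the endpoints,

$$\int\chi u=[\chi P]+2\int D-\int\chi'\,(N-N(x_0))\ge-Cl^2(1+l).$$

Hence $l\le C_0$ for a universal $C_0$.

Every closed subinterval of $I'$ of length $2C_0+1$ thus contains two knots at distance at least one. Between them, $|\int u|=|[D'+N]|\le C$. So the subinterval contains a point at which $|u|\le C$.

Let $x$ be at a sufficiently large universal distance from the complement of $I'$. The convex function $y\mapsto u(y)+(y-x)^2$ is bounded in modulus by $C$ at two points on each side of $x$. These points can be chosen at least one apart and within distance $C$ of $x$. Convexity then gives $|u'(x)|+|u(x)|\le C$. Integrating from a nearby knot gives $|D'|+D\le C$ on a slightly smaller interval. It remains to take $A$ large. □

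The pair $(U,\mathcal H-Y)$ is a fit of $(W,1)$ on $\mathbb R$. Its knots are unbounded in both directions, since otherwise $D(x)=-x^4/24+O(|x|^3)$ on a half line. If $k\in L^2$ has compact support, then $W^k:=W+\int_0^\cdot k$ has a law equivalent to that of $W$. The same facts therefore hold for $\mathcal U(W^k)$.

For fixed $x$, the bound $|W(y)-W(x)|\le(\gamma^3+\gamma^2|y-x|)/8$ holds for all $y$ outside an event of probability at most $4e^{-\gamma^5/32}$. Use this on a grid of mesh $\gamma\geq 1$ in $I'$. If $\int|k|\le\gamma^3/2$, we obtain (3) for $W^k$, and hence

$$\mathbb P\big(\text{the fit of }(W^k,1)\text{ is not }A\gamma\text{-regular on }I\big)\le C(1+|I|)e^{-\gamma^5/32}.\tag{4}$$

#### 2.1.2. A stability inequality

**Proposition 2.2.** *For $i=1,2$, let $(u_i,D_i)$ be a fit of $(N_i,m_i)$ that is $\gamma$-regular on $[x-\rho,x+\rho]$, where $\rho\ge\gamma$. Suppose that, on this interval and for some constant $c_0$,*

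$$|m_1-m_2|\le\varepsilon,\qquad|N_1-N_2-c_0|\le\varepsilon\gamma^3.$$

*Then, with universal constants,*

$$|u_1(x)-u_2(x)|\le C\gamma^2\big(\varepsilon+e^{-c\rho/\gamma}\big)^{1/3}.$$

*Proof.* Take $x=0$ and $\gamma=1$. Put

$$v:=u_1-u_2,\qquad S:=D_1-D_2,\qquad E:=N_1-N_2-c_0,\qquad V:=S'+E.$$

Then $V'=v$, $|S|\le1$ and $|v|,|v'|\le2$. By (2),

$$S\le0\ \text{ on }\operatorname{supp}\mu_1,\qquad S\ge0\ \text{ on }\operatorname{supp}\mu_2.\tag{5}$$

Let $1\le k\le\rho-3$. Choose a $C^2$ function $w$ with values in $[0,1]$, equal to one on $[-k,k]$ and to zero outside $[-k-3,k+3]$, with $|w'|+|w''|\le C$. By (5), $\int wS\,dv'\le\varepsilon\int w|S|$. Two integrations by parts give

$$\int wS\,dv'=\int wv^2+\int(w''S+w'S'+w'V)\,v+\int wEv'.\tag{6}$$

The middle integral only involves the two intervals $\pm[k,k+3]$. Let $\Gamma$ be one of them. By (5) and regularity, $S$ has a zero in every closed unit interval. So it has two zeros in $\Gamma$ at distance at least one, and the mean of $V$ between them has modulus at most $\varepsilon$. It follows that

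$$\sup_\Gamma\big(|V|+|S'|+|S|\big)\le C\Big(\varepsilon+\int_\Gamma|v|\Big).$$

Put $Q(k):=\int_{-k}^kv^2$. Then (6) yields

$$Q(k)\le C\big(Q(k+3)-Q(k)\big)+C\varepsilon k.$$

We now use the hole-filling device of Widman (1971). Adding $CQ(k)$ to both sides gives $Q(k)\le\vartheta Q(k+3)+\varepsilon k$, with $\vartheta:=C/(C+1)<1$. Iterating from $k=1$, and using $Q(k)\le8k$, we get $Q(1)\le C(\varepsilon+e^{-c\rho})$. Finally, the bounds on $v$ and $v'$ imply $|v(0)|^3\le8Q(1)$. □

#### 2.1.3. The shapes of high peaks

For $t>0$ put $\Lambda_\iota(t):=a_\iota t^{p_j}$. Define

$$K_t^{0,+}(x):=(t-x^2/2)_+,\qquad K_t^{0,-}(x):=-\tfrac12(|x|-\sqrt t)(|x|-2\sqrt t)\,1_{\{|x|\le2\sqrt t\}},$$

$$K_t^{1,+}(x):=K^{0,-}_{t^2/3}(x)\,1_{\{x<0\}}+\Big(\frac{t^2}6-\frac{(x-t)^2}2\Big)1_{\{0\le x\le t+t/\sqrt3\}},$$

and $K_t^{1,-}(x):=K_t^{1,+}(-x)$. Up to scaling, the first two are the kernels of Dümbgen (2003).

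**Proposition 2.3.** *Let $\iota=(j,s)$ and $K=K_t^\iota$. Then $K+x^2/2$ is convex, and*

$$\|K\|^2=2\Lambda_\iota(t),\qquad s\int x^jK(x-y)\,dx=\Lambda_\iota'(t)\quad\text{for all }y.\tag{7}$$

*If $u+x^2/2$ is convex on $\mathbb R$ and $su^{(j)}(0)\ge t$, then $\langle u-K,K\rangle\ge0$.*

*Proof.* The function $K$ is continuous, $K''=-1$ on each polynomial piece of its support, and all jumps of $K'$ are upward. This proves convexity. Direct integration gives (7). In particular,

$$\int K_t^{0,+}=\frac{4\sqrt2}3t^{3/2},\quad\int K_t^{0,-}=-\frac23t^{3/2},\quad\int K_t^{1,+}=0,\quad\int xK_t^{1,+}=\frac{3+2\sqrt3}{54}t^4.$$

We also have $\int_0^\infty xK_t^{0,-}=0$.

The function $v:=u-K$ is convex on each piece of the support. For $\iota=(0,+)$, Jensen's inequality gives $\int vK\ge v(0)\int K\ge0$.

For $\iota=(0,-)$ or $(1,+)$, there is an $x_0>0$ such that $K\le0$ on $[0,x_0]$ and $K\ge0$ beyond $x_0$. Comparing $v$ with its chord over $[0,x_0]$, we get

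$$\int_0^\infty vK\ge v(0)\int_0^\infty K+\frac{v(x_0)-v(0)}{x_0}\int_0^\infty xK.$$

The last term vanishes for $(0,-)$. It is nonnegative for $(1,+)$, because then $v'(0)\ge0$. The reflected argument gives $\int_{-\infty}^0vK\ge v(0)\int_{-\infty}^0K$ in both cases. Hence $\int vK\ge v(0)\int K\ge0$.

The case $(1,-)$ follows by reflection, since $u'(0-)\le u'(0)$. □

### 2.2. Proof of part (i) of Theorem 1

In this subsection, assertions hold with probability tending to one, uniformly in $z\in H$. We take $\gamma:=\log n$ and $\rho:=(\log n)^3$. We fix a compact interval $O'\subset O$ whose interior contains $H$.

#### 2.2.1. Step 1: the estimator is a fit

Let $F$ and $\hat F_n$ be the primitives of $f$ and $\hat f_n$ vanishing at $-\infty$, and let $F_n$ be the empirical distribution function. Under (HL), put

$$D_n(y):=\int_{-\infty}^y(F_n-\hat F_n),\qquad\nu_n:=F-F_n.$$

Under (HC), reverse both signs. In either case $D_n''=g_n-\nu_n'$. We use two known facts.

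- On $O'$ we have $D_n\ge0$, with equality at the changes of slope of $\hat\varphi_n$ under (HL), and of $\hat f_n$ under (HC). See Dümbgen and Rufibach (2009), Theorem 2.4, and Groeneboom, Jongbloed and Wellner (2001b), Lemma 2.2.
- Almost surely, $\hat f_n\to f$ almost everywhere. See Cule and Samworth (2010), Proposition 2 and Theorem 4, and Groeneboom, Jongbloed and Wellner (2001b), Theorem 3.1.

By convexity, the second fact implies that $\hat f_n\to f$ and $\hat f_n'\to f'$ uniformly on $O'$. Moreover,

$$g_n''=\hat f_n\hat\varphi_n''-\Big(\kappa+\frac{(\hat f_n')^2}{\hat f_n}-\frac{(f')^2}f\Big)\ \text{ under (HL)},\qquad g_n''=\hat f_n''-\kappa\ \text{ under (HC)}.\tag{8}$$

In each formula the first term is a nonnegative measure.

For $z\in H$, write $r=r_n(z)$ and $\sigma=\sigma_n(z)$, and note that $\sigma r=(f(z)r/n)^{1/2}$. Define

$$u_z(x):=\frac{g_n(z+rx)}\sigma,\quad D_z(x):=\frac{D_n(z+rx)}{\sigma r^2},\quad N_z(x):=\frac{\nu_n(z+rx)-\nu_n(z)}{\sigma r}.$$

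Let $m_z(x)$ be the subtracted term in (8), evaluated at $z+rx$ and divided by $\kappa(z)$.

For a small fixed $\delta_0>0$, we have $m_z\in[1/2,2]$ on $J_z:=(-\delta_0/r,\delta_0/r)$. So $(u_z,D_z)$ is a fit of $(N_z,m_z)$ on $J_z$. Consistency and $\kappa>0$ force a change of slope in every open subinterval of $O'$ of length $\delta_0/2$. Hence both outer quarters of $J_z$ contain knots. The jumps of $N_z$ are $O(n^{-2/5})$.

#### 2.2.2. Step 2: coupling of the noise

By Komlós, Major and Tusnády (1975), there is a Brownian motion $B$ such that

$$\sup\big|\nu_n-n^{-1/2}\big(B(F)-FB(1)\big)\big|\le Cn^{-1}\log n.$$

Put $\tilde N_z(x):=(f(z)r)^{-1/2}\big(B(F(z+rx))-B(F(z))\big)$. Then

$$|N_z-\tilde N_z|\le n^{-1/11}\quad\text{on }[-\rho,\rho].$$

Lévy's modulus of continuity also gives $|N_z(x)-N_z(y)|\le C((1+|x-y|)\log n)^{1/2}$ on $J_z$. So (3) holds, and $(u_z,D_z)$ is $A\gamma$-regular on $[-\rho,\rho]$. Inserting the resulting bounds on $g_n$ and $g_n'$ into (8), we get

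$$|m_z-1|\le C(r\rho)^\alpha+Cn^{-1/5}\gamma\quad\text{on }[-\rho,\rho].\tag{9}$$

For $y\in O'$ define

$$W(\tau_n(y)):=\int_{z_0}^y(fr_n)^{-1/2}\,d(B\circ F).$$

This is a Brownian motion on $\tau_n(O')$, and we extend it independently to $\mathbb R$. We have

$$\tilde N_z(x)=\int_z^{z+rx}\Big(\frac{f(y)r_n(y)}{f(z)r}\Big)^{1/2}dW(\tau_n(y)).$$

For $|x|\le\rho$, the integrand is $1+O((r\rho)^\alpha)$, and $\tau_n(z+rx)-\tau_n(z)=x(1+O((r\rho)^\alpha))$. Therefore the centred Gaussian variable

$$\tilde N_z(x)-W(\tau_n(z)+x)+W(\tau_n(z))$$

has variance at most $C\rho(r\rho)^\alpha\le n^{-\alpha/6}$.

Take a union bound over a grid in $(z,x)$ whose mesh is a sufficiently high power of $1/n$. Between grid points, use the Brownian modulus of continuity and the Hölder continuity of the coefficients. This gives

$$|N_z(x)-W(\tau_n(z)+x)+W(\tau_n(z))|\le n^{-\alpha/13}\qquad(|x|\le\rho).\tag{10}$$

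#### 2.2.3. Step 3: comparison of the two fits

By (4), the fit of $(W,1)$ is $A\gamma$-regular on $[-\rho,T_n+\rho]$. Apply Proposition 2.2 to its translate by $\tau_n(z)$ and to $(u_z,D_z)$. By (9) and (10), for $|x|\le1$,

$$|u_z(x)-U(\tau_n(z)+x)|\le C(\log n)^2\big(n^{-\alpha/13}+e^{-c(\log n)^2}\big)^{1/3}\le n^{-\alpha/40}.$$

This proves (i). □

### 2.3. Proof of part (ii) of Theorem 1

We first study the extremes of $U$. Let $T\to\infty$, and put

$$R:=(\log T)^{1/5},\quad\gamma:=R\log R,\quad\rho:=\lceil R\log^3R\rceil,\quad\ell:=\lceil R\log^4R\rceil,\quad\delta:=R^{-10}.$$

Let $I:=[-\rho,\ell+\rho]$. An event is called *negligible* if its probability is $O(T^{-q})$ for every $q$. The event in (4) is negligible. When $\varepsilon=0$, the bound of Proposition 2.2, with radius $\rho-1$ and regularity $2A\gamma$, is smaller than every negative power of $R$.

We replace derivatives by difference quotients. Put $L_0u:=u$ and $L_1u(x):=(u(x+\delta)-u(x))/\delta$, and define

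$$X_\iota=X_\iota(W):=\max_{[0,\ell]}sL_j\mathcal U(W),\qquad\pi_\iota(t):=\mathbb P(X_\iota>t).$$

In Steps 1 to 3 we fix $\iota$ and drop it from the notation. All estimates there are uniform over the levels $t$ with $\frac12\log T\le\Lambda(t)\le2\log T$. For such levels, $t\asymp R^{2-j}$ and $\Lambda'(t)\asymp R^{3+j}$. Also, $K_t=O(R^2)$, $K_t'=O(R)$, and the support of $K_t$ has length $O(R)$.

#### 2.3.1. Step 1: the noise under a high peak

Let $\bar W$ be the linear interpolant of $W$ at the integers, and put $\xi:=\bar W'1_I$. Then $\|\xi\|^2$ is a chi-square variable with $|I|$ degrees of freedom. By Gaussian concentration,

$$\mathbb P(\|\xi\|^2\ge y)\le\exp\big(-y/2+\sqrt{|I|y}\big).\tag{11}$$

Outside a negligible event, the fit $(U,D)$ is $A\gamma$-regular on $I$, and $|W-\bar W|\le R^{5/2}\log R$ on $I$. We work outside that event. Choose knots $x_1\in[-\rho,-\rho/2]$ and $x_2\in[\ell+\rho/2,\ell+\rho]$, and put $u:=U1_{[x_1,x_2]}$.

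Both $D$ and $D'$ vanish at these knots. Integrating by parts over $[x_1,x_2]$ and using (2), we obtain

$$\|u\|^2=[UW]-\int U'W-\int D\le[UW]-\int U'W.$$

Replacing $W$ by $\bar W$ turns the right side into $\langle u,\xi\rangle$. The error is at most $C(\gamma^2+\gamma|I|)R^{5/2}\log R\le R^{4.6}$. Hence

$$\|\xi\|^2\ge\|u\|^2+\|\xi-u\|^2-2R^{4.6}.$$

Suppose that $X>t$. Then $sU^{(j)}(x_*)\ge t$ for some $x_*\in[0,\ell+1]$. The function $K_*:=K_t(\cdot-x_*)$ is supported in $[x_1,x_2]$, so Proposition 2.3 gives $\|u\|^2\ge2\Lambda(t)+\|u-K_*\|^2$. Therefore

$$\|\xi\|^2\ge2\Lambda(t)+\tfrac12\|\xi-K_*\|^2-2R^{4.6}.\tag{12}$$

By (11), it follows that

$$\pi(t)\le\exp\big(-\Lambda(t)+O(R^{4.6})\big).\tag{13}$$

Now put $G:=s\int_Ix^j\,dW(x)$. The difference $G-s\int x^j\xi$ is zero if $j=0$. If $j=1$, its modulus is at most $\int_I|W-\bar W|\le R^{3.6}$. By (7) and the Cauchy–Schwarz inequality,

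$$|G-\Lambda'(t)|\le R^{j+1/2+o(1)}\|\xi-K_*\|+jR^{3.6}.$$

So on the event

$$\mathcal E:=\{X>t,\ |G-\Lambda'(t)|>R^{j+2.9}\}$$

we have $\|\xi-K_*\|^2\ge R^{4.8-o(1)}$, and (12) gives $\|\xi\|^2\ge2\Lambda(t)+4R^{4.7}$. Using (11) and restoring the negligible event, we conclude that, for large $T$,

$$\mathbb P(\mathcal E)\le\exp\big(-\Lambda(t)-R^{4.7}\big).\tag{14}$$

#### 2.3.2. Step 2: a matching lower bound

Put $t':=t(1+R^{-0.35})$ and $K:=K_{t'}(\cdot-\ell/2)$. The pair $(K,0)$ is a fit of $(\int_0^\cdot K,1)$, and it is $\gamma$-regular on $I$. With probability tending to one, the fit of $(W^K,1)$ is $A\gamma$-regular on $I$, and $\sup_I|W|\le R^{1/2}\log^3R$. Proposition 2.2, with $\varepsilon=R^{-5/2}$, then gives

$$|\mathcal U(W^K)-K|\le R^{7/6+o(1)}\le R^{1.2}\quad\text{on }[0,\ell].$$

We claim that this implies $X(W^K)>t$. For $j=0$ it suffices to note that $t'-t\asymp R^{1.65}$.

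For $j=1$, take a multiple $d$ of $\delta$ with $d\sim R^{0.6}$. On one of the two intervals of length $d$ adjacent to $\ell/2$, the mean slope of $sK$ is $t'-d/2$. The mean slope of $s\,\mathcal U(W^K)$ there is $t'-O(R^{0.6})$, which exceeds $t$ because $t'-t\asymp R^{0.65}$. This mean slope is an average of values of $sL_1\mathcal U(W^K)$, which proves the claim.

The event $\{X(W^K)>t,\ \int K\,dW\le0\}$ thus has probability at least $1/4$. By the Cameron–Martin formula,

$$\pi(t)=\mathbb E\Big[e^{-\int KdW-\|K\|^2/2};\ X(W^K)>t\Big]\ge\tfrac14e^{-\Lambda(t')}.$$

Together with (13), this gives

$$\log\pi(t)=-\Lambda(t)+O(R^{4.65}).\tag{15}$$

#### 2.3.3. Step 3: ratios of tail probabilities

We claim that

$$\pi(t-y)=(1+o(1))\,e^{y\Lambda'(t)}\,\pi(t)\qquad\text{whenever }y=O(R^{-3-j}).\tag{16}$$

Let $k(x):=syx^j1_I(x)$. The pair $(U+syx^j,D)$ is a fit for a noise that agrees with $W^k$ on $I$. Outside a negligible event, both this fit and the fit of $(W^k,1)$ are $2A\gamma$-regular on $I$. Proposition 2.2 with $\varepsilon=0$ then shows that $|\mathcal U(W^k)-U-syx^j|\le\delta^2/2$ on $[0,\ell+1]$. Consequently,

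$$|X(W^k)-X(W)-y|\le\delta.\tag{17}$$

Let $v:=\operatorname{Var}G$, so that $y^2v\le R^{-5+o(1)}$. The Cameron–Martin formula gives

$$\mathbb P(X(W^k)>t)=\mathbb E\big[e^{yG-y^2v/2};\ X>t\big].$$

On $\{X>t\}\setminus\mathcal E$, the integrand is $(1+o(1))e^{y\Lambda'(t)}$. By (14) and (15), $\mathbb P(\mathcal E)=o(\pi(t))$. Hölder's inequality with exponent $R$ gives

$$\mathbb E[e^{yG};\mathcal E]\le e^{Ry^2v/2}\,\mathbb P(\mathcal E)^{1-1/R}\le\exp\big(-\Lambda(t)-\tfrac12R^{4.7}\big)=o(\pi(t)).$$

Since $y\Lambda'(t)=O(1)$, we obtain

$$\mathbb P(X(W^k)>t)=(1+o(1))\,e^{y\Lambda'(t)}\,\pi(t).$$

Apply this with $y+\delta$ and with $y-\delta$ in place of $y$. By (17), the two resulting probabilities bound $\pi(t-y)$ from above and from below, up to negligible terms. As $\delta\Lambda'(t)\to0$, (16) follows.

Now let $t_\iota:=\inf\{t:\pi_\iota(t)\le\ell/T\}$. By (15), $\Lambda_\iota(t_\iota)\sim\log T$, and hence $\Lambda_\iota'(t_\iota)\sim\theta_\iota(T)$. We have $\pi_\iota(t_\iota)\le\ell/T\le\pi_\iota(t_\iota-\delta)$, so (16) gives $\pi_\iota(t_\iota)\sim\ell/T$. Another application of (16) yields

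$$\frac T\ell\,\pi_\iota(q_\iota)\to e^{-x_\iota}\qquad\text{whenever }\ q_\iota=t_\iota+\frac{x_\iota+o(1)}{\theta_\iota(T)}.\tag{18}$$

#### 2.3.4. Step 4: blocking

Fix levels $q_\iota$ as in (18). We first show that peaks of different types do not occur together.

Let $\iota\ne\iota'$, and suppose that $X_\iota>q_\iota$ and $X_{\iota'}>q_{\iota'}$. Outside a negligible event, (12) holds for two translated shapes $K_*$ and $K_{**}$. So

$$\|\xi\|^2\ge(2+o(1))\log T+\tfrac18\|K_*-K_{**}\|^2.$$

The four functions $R^{-2}K^\iota_{q_\iota}(R\,\cdot)$ converge in $L^2$ to nonzero functions with compact support. No two of the limits are translates of each other, by the moments computed in Proposition 2.3. Hence $\|K_*-K_{**}\|^2\ge cR^5$, whatever the translations. By (11),

$$\mathbb P(X_\iota>q_\iota,\ X_{\iota'}>q_{\iota'})\le T^{-1-c}.\tag{19}$$

Next, consider at most $O(T)$ intervals $B_i$, of length at most $\ell$ and at mutual distances at least $2\rho$. Let $W_i$ have the increments of $W$ on the $\rho$-neighbourhood of $B_i$, and those of a fresh Brownian motion elsewhere. The processes $U_i:=\mathcal U(W_i)$ are independent copies of $U$. By (4) and Proposition 2.2, outside a negligible event,

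$$|L_jU-L_jU_i|\le\delta\quad\text{on }B_i,\quad\text{for all }i\text{ and for }j=0,1.\tag{20}$$

We now use the classical scheme of long and short blocks (Leadbetter, Lindgren and Rootzén (1983)). Let $T'\sim T$. Divide $[0,T']$ into alternating blocks of lengths $\ell$ and $2\rho$. There are $(1+o(1))T/\ell$ blocks of each kind. By (18), an incomplete last block may be ignored.

Put $\pi^\circ:=\mathbb P(\max_{[0,2\rho]}sL_jU>q_\iota)$. The interval $[0,\ell]$ contains $k:=\lfloor\ell/(4\rho)\rfloor$ intervals of length $2\rho$ at mutual distances at least $2\rho$. By (20) and (18),

$$1-(1-\pi^\circ)^k\le\pi_\iota(q_\iota-\delta)+O(T^{-2})=O(\ell/T).$$

Since $k\to\infty$, we get $\pi^\circ=o(\ell/T)$. So the short blocks contain no exceedance, with probability tending to one.

For the long blocks, use (20) again, and note that the levels $q_\iota\pm\delta$ also have the form (18). By (18) and (19), the probability of no exceedance of any type is

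$$\Big(1-\frac\ell T\Big(\sum_\iota e^{-x_\iota}+o(1)\Big)\Big)^{(1+o(1))T/\ell}+o(1)\longrightarrow\exp\Big(-\sum_\iota e^{-x_\iota}\Big).$$

To return to derivatives, note that $u''\ge-2$ implies, for $d>0$,

$$\frac{u(x)-u(x-d)}d-d\le u'(x)\le\frac{u(x+d)-u(x)}d+d.\tag{21}$$

A difference quotient is also an average of derivatives. Hence

$$\max_{[0,T'-1]}sL_jU\le\sup_{[0,T']}sU^{(j)}\le\max_{[-1,T']}sL_jU+\delta.$$

By stationarity we conclude that, for every $T'\sim T$,

$$\mathbb P\Big(\sup_{[0,T']}sU^{(j)}\le q_\iota\ \text{ for all }\iota\Big)\to\exp\Big(-\sum_\iota e^{-x_\iota}\Big).\tag{22}$$

The $e^{-1}$-quantile of the Gumbel law is zero. So (22) gives $b_\iota(T')=t_\iota+o(1/\theta_\iota(T))$. This proves (1), and it allows us to take $q_\iota=b_\iota(T)+(x_\iota+o(1))/\theta_\iota(T)$ in (22).

#### 2.3.5. Step 5: return to the estimator

We use the coupling of §2.2, and put $d_n:=n^{-\alpha/80}$. We claim that, with probability tending to one,

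$$\sup_{[1,T_n-1]}sU^{(j)}-4d_n\le M_{n,\iota}\le\sup_{[-1,T_n+1]}sU^{(j)}+4d_n.\tag{23}$$

For $j=0$ this follows at once from part (i). For $j=1$, part (i) and (21) with $d=d_n$ give, for all $z\in H$,

$$su_z'(0)\le\sup_{|x|\le d_n}sU'(\tau_n(z)+x)+3d_n,\qquad sU'(\tau_n(z))\le\sup_{|x|\le d_n}su_z'(x)+3d_n.$$

The first inequality gives the upper bound in (23). For the lower bound, suppose that $1\le\tau_n(z)\le T_n-1$ and $|x|\le d_n$. Then $z':=z+r_n(z)x$ belongs to $H$. Hölder continuity and the bound $|u_z'|\le A\log n$ give

$$u_z'(x)=u_{z'}'(0)+O(n^{-\alpha/5}\log n).$$

The second inequality now gives the lower bound in (23).

Since $\theta_\iota(T_n)d_n\to0$, part (ii) follows from (23), stationarity, and (22) with $T=T_n$ and $T'=T_n\pm2$. □
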